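# MOMENT OPTIMAL POLICIES FOR SMALL INTEREST RATES: HOW MANY LAURENT COEFFICIENTS, AND HOW SMALL A RATE

Claude

*Autonomous unpublished manuscript*

Jaquette showed that a finite Markov decision process has a stationary policy which is moment optimal at all sufficiently small interest rates. Quantitative limits to this theorem are obtained for processes with $s$ states. For fixed $m\ge2$, the number of Laurent coefficients of the $m$th moment needed to break ties in the lower moments is, in the worst case, $\max\{m,\binom m2\}s+O_m(1)$. For bounded integer returns and transition probabilities with denominator $q$, the worst case rate below which the $(m)$ moment optimal policies stop changing is $q^{-(m-1)s+O_m(1+s/\log q)}$. For full moment optimality and large $s$ this rate can be as small as $2^{-s^{3/2}/6}$, even with returns $0,1$ and probabilities $0,\frac12,1$. Thus the singly exponential bounds known for the expected return do not extend to moment optimality.

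**1. Introduction.** Blackwell [2] proved that in a finite Markov decision process one stationary policy maximizes the expected discounted return at all small interest rates. His theorem is now well understood quantitatively. Veinott [9] showed that with $s$ states the first $s+1$ Laurent coefficients of the expected return identify such a policy. How small the rate must be has been studied by Grand-Clément and Petrik [4], by Gaubert, Grand-Clément and Katz [3], and most recently by Allamigeon, Gaubert, Grand-Clément and Katz [1]. For integer returns bounded by $W$ and probabilities with denominator $q$, it follows from [1] that a rate of order $W^{-1}(2q)^{-s}$ is small enough. That paper also determines the exact order in $q$.

Jaquette [6] extended the Laurent expansion to every moment of the return, and extended Blackwell's theorem to moment optimality. He suggested constructing the optimal policies from the Laurent coefficients, but gave no bound on the number of coefficients or on the rate. We know of no later bounds for moments beyond the first. Here we give such bounds, with examples showing how far they can be improved.

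Our notation follows [6]. There are $s$ states. Action $a$ from the finite set $A_i$ gives the one period return $r(i,a)$ and the row $p(i,a)$ of transition probabilities. We identify $f\in F=\times_iA_i$ with the stationary policy it generates, and write $P(f)$ for its transition matrix. The interest rate is $\rho>0$, and $\beta=(1+\rho)^{-1}$. The total return is $R=\sum_{\tau\ge0}\beta^\tau r_\tau$. The vector $M_k(f)$ lists its $k$th moments for the various initial states, and $M_0=\mathbf 1$. By [6, Theorem 1], for small $\rho$,

$$V_k(f)\equiv\beta^kM_k(f)=\sum_{i\ge-k}\rho^iy_i^k(f).$$

A policy is $(m)$ moment optimal if it lexicographically maximizes $(M_1,-M_2,\dots,(-1)^{m+1}M_m)$ in every state. It is moment optimal if this holds with $m=\infty$. Let $F^m(\rho)$ be the set of stationary $(m)$ moment optimal policies, with $F^0(\rho)=F$. At each rate some stationary policy is moment optimal [7]. Consequently $F^m(\rho)$ consists of the members of $F^{m-1}(\rho)$ which maximize every component of $(-1)^{m+1}M_m$ over that set.

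For each $m\le\infty$ there is a nonempty set $G^m$ and a largest $\rho_m\in(0,\infty]$ such that $F^m(\rho)=G^m$ on $(0,\rho_m)$ [6, Lemmas 3.2 and 3.3]. Thus $G^1$ is the set of Blackwell optimal stationary policies, and $G^2$ consists of those among them with least variance at small rates.

Let $L_m(s)$ be the least $L$ with the following property: in every process with $s$ states, a member of $G^{m-1}$ belongs to $G^m$ whenever its first $L$ coefficients $y^m_{-m},\dots,y^m_{L-m-1}$ equal those of a member of $G^m$. Put

$$c_m=\max\{m,\tbinom m2\},$$

so that $c_2,c_3,c_4,c_5,\dots=2,3,6,10,\dots$.

We prove three theorems.

- Theorem 1 gives $L_m(s)=c_ms+O_m(1)$ for fixed $m\ge2$. It also shows that a number of coefficients quadratic in $s$ can be needed when $m$ grows with $s$.
- Theorem 2 concerns fixed $m\ge2$, bounded integer returns and denominator $q$. It shows that the worst case value of $\log_q(1/\rho_m)$ is $(m-1)s+O_m(1+s/\log q)$. For large $q$ and $s$, the variance therefore has the same exponent as the mean to first order, while each later moment adds $s$ to the exponent.
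- Theorem 3 gives, for large $s$ and every $q\ge2$, a process with $\rho_\infty\le q^{-s^{3/2}/6}$.

All our examples have returns $0$ and $1$ and only two stationary policies.

Simply clearing denominators in the moment recursion would give $\binom{m+1}2s$ and $ms$ in place of $c_ms$ and $(m-1)s$. The true values are smaller because the $m$th moment matters only when the lower moments agree identically in $\rho$. Section 2 shows what such a tie forces, and Section 3 shows how to produce ties. The theorems follow in Sections 4 and 5.

**2. Comparison of policies whose lower moments agree.** Fix $m\ge2$ and $f\in G^m$, and let $P$, $r$ and $V_k$ refer to $f$. Put $z=1+\rho$. Conditioning on the first transition, as in [6], gives

$$z^kV_k=\sum_{j=0}^k\binom kj r^{k-j}\circ PV_j, \tag{2.1}$$

where $\circ$ and powers of vectors are componentwise. Hence $V_k$ is rational in $z$ and has no pole in $|z|>1$. There it equals $E(\sum_\tau z^{-\tau-1}r_\tau)^k$. If all returns have absolute value at most $W$, then

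$$|[V_k]_i|\le W^k(|z|-1)^{-k}\qquad(|z|>1). \tag{2.2}$$

We use the analogues for higher moments of Veinott's comparison vectors, which are applied to the first moment in [1]:

$$\Delta_k(i,a)=\sum_{j=0}^k\binom kj r(i,a)^{k-j}p(i,a)V_j-z^k[V_k]_i .$$

Let $\Delta_k(g)$ have components $\Delta_k(i,g(i))$. If $V_j(g)=V_j$ for $j<k$ at a given rate, then (2.1) for $g$ yields

$$V_k(g)-V_k=(z^kI-P(g))^{-1}\Delta_k(g). \tag{2.3}$$

For $\rho>0$ the inverse here is at least $z^{-k}I$ entry by entry.

Let $B_i^k$ be the set of $a\in A_i$ for which $\Delta_1(i,a),\dots,\Delta_k(i,a)$ vanish identically, and let $B^k=\times_iB_i^k$. Note that $f\in B^k$. Call $\Delta_k(i,a)$ *decisive* if $1\le k\le m$ and $a\in B_i^{k-1}\setminus B_i^k$. The decisive functions are finitely many nonzero rational functions, so the hypothesis of the next lemma holds for some $\rho'>0$.

LEMMA 2.1. *Suppose that no decisive function vanishes in $(0,\rho')$. Then on this interval, for $1\le k\le m$, we have $F^k(\rho)=B^k$, and*

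$$|V_k(g)-V_k|\ge z^{-k}|\Delta_k(g)|\qquad(g\in B^{k-1}) \tag{2.4}$$

*componentwise.*

PROOF. We have $F^0(\rho)=B^0$. Assume that $F^{k-1}(\rho)=B^{k-1}$ on $(0,\rho')$. Take $a\in B_i^{k-1}$, and change $f$ only in state $i$, to $a$. By (2.3), this changes $[V_k]_i$ by a positive multiple of $\Delta_k(i,a)$. Since $f\in G^k$, we get $(-1)^k\Delta_k(i,a)\ge0$ for small $\rho$, and hence throughout $(0,\rho')$.

For any $g\in B^{k-1}$, (2.3) now gives

$$(-1)^k(V_k(g)-V_k)\ge z^{-k}|\Delta_k(g)|.$$

So $f\in F^k(\rho)$, and $g\in F^k(\rho)$ exactly when $\Delta_k(g)=0$ at $\rho$. By hypothesis this means that $g\in B^k$. ∎

Let $\Delta_k(i,a)$ be decisive, and put $\mu=p(i,a)-p(i,f(i))$. Then

$$\Delta_1(i,a)=r(i,a)-r(i,f(i))+\mu V_1. \tag{2.5}$$

If $k\ge2$ this vanishes identically, and letting $z\to\infty$ shows that the two returns are equal. It follows that $\Delta_l(i,a)=\sum_{j=1}^l\binom lj r(i,a)^{l-j}\mu V_j$ for every $l$. Induction on $l$ gives

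$$\mu V_1\equiv\cdots\equiv\mu V_{k-1}\equiv0,\qquad \Delta_k(i,a)=\mu V_k. \tag{2.6}$$

The next lemma says that, under (2.6), each factor of the characteristic polynomial of $P$ is needed either at the last step of the recursion or at the earlier steps, but not at both. The splitting is the one underlying the observability test of Hautus [5]. We also need it over the integers.

LEMMA 2.2. *Let $\Lambda$ be $\mathbb Z$ or $\mathbb R$, and suppose that $q$ is a positive integer such that $r$, $qP$ and $q\mu$ have entries in $\Lambda$. Suppose that $k\ge2$ and $\mu V_j\equiv0$ for $1\le j<k$. Then there is a factorization $\det(qxI-qP)=u(x)v(x)$ in $\Lambda[x]$ such that*

$$Q(z)\,q\mu V_k\in\Lambda[z],\qquad\text{where }Q(z)=v(z^k)\prod_{j=1}^{k-1}u(z^j).$$

PROOF. Put $C(x)=qxI-qP$ and $d_0=\det C$. For $1\le i\le s$, let $d_i$ be the determinant of $C$ with its $i$th row replaced by $q\mu$. Thus $q\mu\operatorname{adj}C=(d_1,\dots,d_s)$. Let $u$ be a greatest common divisor of $d_0,\dots,d_s$ in the unique factorization domain $\Lambda[x]$, and let $v=d_0/u$.

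For each $j\ge1$, the polynomials $(d_i/u)(z^j)$, $0\le i\le s$, have no common nonunit factor. Indeed, a common factor of positive degree would give the $d_i/u$ a common complex zero, and a common prime integer factor would divide all their coefficients.

Put $Q_j=u(z)u(z^2)\cdots u(z^j)$, with $Q_0=1$. We claim that $Q_jV_j\in\Lambda[z]^s$ for $j<k$. This holds for $j=0$. If it holds for all indices below $j$, then (2.1) gives

$$C(z^j)\,Q_{j-1}V_j=\sum_{l<j}\binom jl r^{j-l}\circ(qP)Q_{j-1}V_l\in\Lambda[z]^s. \tag{2.7}$$

For $j<k$ we also have $q\mu\,Q_{j-1}V_j=0$, and this equation may replace any one row of (2.7). By Cramer's rule, $d_i(z^j)Q_{j-1}V_j\in\Lambda[z]^s$ for $0\le i\le s$. The reduced denominator of any entry of $Q_jV_j$ therefore divides every $(d_i/u)(z^j)$, and so is a unit. This proves the claim.

Now (2.7) holds for $j=k$. Multiplying it on the left by the polynomial row

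$$v(z^k)\,q\mu\,C(z^k)^{-1}=(d_1/u,\dots,d_s/u)(z^k)$$

gives the result. ∎

LEMMA 2.3. *$L_m(s)\le c_ms$.*

PROOF. Let $g\in G^{m-1}\setminus G^m$. By Lemma 2.1, some $\Delta_m(i,g(i))$ is decisive. By (2.6) and Lemma 2.2 with $\Lambda=\mathbb R$ and $q=1$, it equals $N/Q$ for a nonzero polynomial $N$, where

$$\deg Q=m\deg v+\tbinom m2\deg u\le c_ms.$$

By (2.2), $\deg N\le\deg Q-m$. Also $Q(1)=0$, since $1$ is an eigenvalue of $P$. The order of $N/Q$ at $\rho=0$ is thus at most $c_ms-m-1$. By (2.4), the same is true of $[V_m(g)-V_m]_i$. Hence $f$ and $g$ differ in one of the first $c_ms$ coefficients. ∎

LEMMA 2.4. *Suppose that all returns are integers of absolute value at most $W$, where $W\ge1$, and that all transition probabilities are multiples of $1/q$, where $q\ge2$. Then $\rho_m\ge1/H$, where*

$$H=2W^m3^{c_ms}q^{(m-1)s+1}.$$

PROOF. We first show that each decisive $\Delta_k$ has the same zeros in $\rho>0$ as a nonzero $N\in\mathbb Z[z]$ satisfying $|N|\le H$ on $|z|=2$.

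For $k=1$ take $N=\det(qzI-qP)\Delta_1$. By (2.5) and Cramer's rule it has integer coefficients. By (2.2), $|N|\le4W(3q)^s\le H$ on $|z|=2$.

For $k\ge2$ take $N=Q\,q\mu V_k$ from Lemma 2.2. The zeros of $u$ and $v$ lie in the closed unit disk. Their leading coefficients $u_*$ and $v_*$ are integers with $|u_*v_*|=q^s$. Since $2^j+1\le3^j$, on $|z|=2$ we have

$$|Q|\le|v_*||u_*|^{k-1}3^{\deg Q}\le q^{(k-1)s}3^{c_ks}.$$

Also $|q\mu V_k|\le2qW^k$ there, so again $|N|\le H$.

Now write $N(1+\rho)=\rho^jN_1(\rho)$, where $N_1(0)$ is a nonzero integer. The maximum principle gives $|N_1|\le H$ on $|\rho|\le1$. Suppose that $N_1(\rho^*)=0$ with $0<\rho^*<1$. The same principle, applied to $N_1(\rho)(1-\rho^*\rho)/(\rho-\rho^*)$, gives $1\le|N_1(0)|\le H\rho^*$. Thus Lemma 2.1 applies with $\rho'=1/H$. ∎

**3. Construction of ties.** By a *chain* we mean a process with one action in each state, returns in $\{0,1\}$, and an absorbing state $o$ of return $0$. It is a *$q$-chain* if its probabilities are multiples of $1/q$, where $q\ge2$. Let

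$$\varphi(t)=\sum_{k\ge0}M_kt^k/k!$$

be the vector of moment generating functions of the return. We treat it as a power series in $t$ with coefficients rational in $\beta$, and define $\sigma\Phi(t)=\Phi(\beta t)$. A state with return $r$ and transition row $p$ has generating function $e^{rt}\sigma(p\varphi)$. States added to a chain will never be accessible from the old states, so the old generating functions do not change.

A *signal* is a difference $\Phi=\varphi_i-\varphi_j$. It has *order* $m$ and *leading coefficient* $\gamma$ if $\Phi=\gamma(\beta)t^m+O(t^{m+1})$ and $\gamma\not\equiv0$.

Given such a signal, add one state with return $0$ and two actions, leading surely to $i$ and to $j$. We call the result the *decision process of $\Phi$*. It has two stationary policies $f$ and $g$. Their moments agree in the old states, and in the new state

$$M_k(f)-M_k(g)\equiv0\quad(k<m),\qquad M_m(f)-M_m(g)=m!\,\beta^m\gamma(\beta). \tag{3.1}$$

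Thus $G^{m-1}=\{f,g\}$. Wherever $\gamma\ne0$, the set $F^m(\rho)=F^\infty(\rho)$ has one member, determined by the sign of $\gamma$. The number of states can always be increased by adding isolated absorbing states.

Representing signed weights by differences of probabilities is a familiar device for probabilistic automata; cf. Turakainen [8]. We use it in the following form.

LEMMA 3.1. (a) *If $\Phi$ and $\Psi$ are signals of a $q$-chain, then each of*

$$\sigma\Phi,\qquad e^t\sigma\Phi,\qquad q^{-1}\sigma(\Phi\pm\Psi)$$

*is a signal of a $q$-chain with two more states.*

(b) *If $\nu\ne0$ is a row vector with sum zero on the states of a chain, then a positive constant multiple of $\sigma(\nu\varphi)$ is a signal of a chain with two more states.*

PROOF. Let $\Phi=\varphi_i-\varphi_j$ and $\Psi=\varphi_k-\varphi_l$. For the first two signals, add states leading surely to $i$ and to $j$, both with return $0$ or both with return $1$. For the sum, add two states with return $0$. The first moves to $i$ and $k$, and the second to $j$ and $l$, each move having probability $1/q$. Send the remaining probability to $o$. For the difference, interchange $k$ and $l$.

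For (b), add two states with return $0$ whose transition rows are the normalized positive and negative parts of $\nu$. ∎

For a word $w=(w_0,\dots,w_{\ell-1})$ of zeros and ones, put $|w|=\ell$ and $e_w=\exp(t\sum_iw_i\beta^i)$. Appending zeros to $w$ does not change $e_w$.

LEMMA 3.2. *If $1\le l\le m$ and $E\ge\binom m2$ are integers, then $\beta^Et^l$ is congruent modulo $t^{m+1}$ to a finite linear combination of the $e_w$ with coefficients in $\mathbb Q$.*

PROOF. Since $E\ge\binom l2$, there is a set $I$ of $l$ distinct nonnegative integers with sum $E$. The product $\prod_{i\in I}(e^{\beta^it}-1)$ is an integer combination of the $e_w$. Modulo $t^{m+1}$, it equals $\beta^Et^l$ plus a finite $\mathbb Q$-linear combination of monomials $\beta^{E'}t^{l'}$ with $E'\ge E$ and $l<l'\le m$. The result follows by downward induction on $l$. ∎

The next lemma moves the first $m-1$ moments of an arbitrary chain into the $m$th moment of a tie. The number of states it adds does not depend on the chain.

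LEMMA 3.3. *For each $m\ge2$ there are a constant $K_m$ and polynomials $h_1,\dots,h_{m-1}$ in $\beta$, whose only zeros are $0$ and roots of unity, with the following properties.*

(a) *Given a chain and row vectors $\nu_{kb}$, $0\le b<k\le m-1$, suppose that*

$$\gamma=\sum_{k,b}\beta^bh_k\,\nu_{kb}M_k\not\equiv0.$$

*By adding at most $K_m$ states we can obtain a signal of order $m$ whose leading coefficient is a positive constant multiple of $\beta^m\gamma$.*

(b) *Let $\Phi$ be a signal of a $q$-chain, and let its coefficient of $t^{m-1}$ be $\chi\not\equiv0$. By adding at most $K_m$ states we can obtain a $q$-chain with a signal of order $m$ and leading coefficient $\kappa\beta^Eh_{m-1}\chi$, for some constant $\kappa>0$ and integer $E$.*

PROOF. Put $E_0=\binom m2$. For an integer $\ell\ge1$ to be chosen, consider

$$\Theta=\sum_{k,b}\beta^{E_0+b}\,t^{m-k}\,\sigma^\ell\prod_{j=0}^{k-1}(\sigma-\beta^j)\,(\nu_{kb}\varphi).$$

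Since $\sigma t^j=\beta^jt^j$, the product annihilates $1,t,\dots,t^{k-1}$. Therefore $\Theta=\gamma t^m+O(t^{m+1})$, with

$$h_k=\frac{\beta^{E_0+\ell k}}{k!}\prod_{j=0}^{k-1}(\beta^k-\beta^j).$$

On expanding the products, $\Theta$ becomes an integer combination of terms $\beta^Et^{m-k}\sigma^{\ell+j}(\nu_{kb}\varphi)$ with $0\le j\le k$ and $E\ge E_0$. The monomials $\beta^Et^{m-k}$ which occur belong to a finite set depending only on $m$. Choose $\ell$ so that Lemma 3.2 represents all of them by words of length $\ell$. Appending $j$ zeros to these words, we obtain

$$\Theta\equiv\sum_we_w\,\sigma^{|w|}(\nu_w\varphi)\pmod{t^{m+1}}. \tag{3.2}$$

Here $\ell\le|w|<\ell+m$, and each $\nu_w$ is a combination of the $\nu_{kb}$ with coefficients in $\mathbb Q$ depending only on $m$ and $w$.

For (a), consider each nonzero positive or negative part of each $\nu_w$. For that part, add a path of $|w|$ states with successive returns $w_0,w_1,\dots$, whose last state has the normalized part as its transition row. The right side of (3.2) then equals $\nu\varphi$ for a row $\nu$ supported on the first states of these paths. Setting $t=0$ shows that $\nu$ has sum zero, and $\nu\ne0$ because $\gamma\not\equiv0$. Now apply Lemma 3.1(b).

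For (b), take $\nu_{m-1,0}\varphi=\Phi$ and all other $\nu_{kb}=0$. Each $e_w\sigma^{|w|}\Phi$ can be made a signal by Lemma 3.1(a). A positive integer multiple of the right side of (3.2) is a sum of $2^d$ terms, each zero or of the form $\pm e_w\sigma^{|w|}\Phi$, where $d$ depends only on $m$. Add these signals in pairs, in $d$ rounds, using Lemma 3.1(a). The result is $q^{-d}\sigma^d$ applied to their sum, which has the stated leading coefficient.

In both constructions the number of added states is bounded in terms of $m$ alone. ∎

When $m$ grows with $s$ we need more economical constructions. These use the operator

$$U=q^{-1}\sigma(e^t\sigma-\sigma),\qquad Ut^l=q^{-1}\beta^{2l}t^l(e^{\beta t}-1). \tag{3.3}$$

By Lemma 3.1(a), applying $U$ to a signal of a $q$-chain takes six states.

**4. The number of Laurent coefficients.** Both examples in this section rest on the following observation. Let $\gamma_1,\dots,\gamma_N$ be linearly independent rational functions with no pole at $\beta=1$. Suppose that every nonzero real combination of them is, up to a nonzero constant and a power of $\beta$, the leading coefficient of a signal of order $m$ in a chain with fewer than $s$ states. Some nonzero combination vanishes to order at least $N-1$ at $\beta=1$. By (3.1), the two policies of its decision process belong to $G^{m-1}$ and share their first $N+m-1$ coefficients. Only one of them belongs to $G^m$. Hence

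$$L_m(s)\ge N. \tag{4.1}$$

The two examples correspond to the two factors $u$ and $v$ of Lemma 2.2.

LEMMA 4.1. *If $m\ge2$ and $n=s-K_m-3\ge1$, then $L_m(s)\ge\binom m2n$.*

PROOF. Take states $1,\dots,n$ with return $0$, the state $o$, and a state with return $1$ which leads to $o$. State $j$ stays put with probability $\lambda_j$, and otherwise moves to the state with return $1$. Then

$$[M_k]_j=\frac{(1-\lambda_j)\beta^k}{1-\lambda_j\beta^k}\qquad(k\ge1).$$

Let the $\lambda_j$ be reciprocals of distinct primes. By Lemma 3.3(a) and (4.1), it is enough to prove the linear independence of the $\binom m2n$ functions

$$\frac{\beta^{b+k}h_k(\beta)}{1-\lambda_j\beta^k}\qquad(1\le j\le n,\ 0\le b<k\le m-1).$$

The radii $\lambda_j^{-1/k}$ are distinct and exceed $1$. Thus only the functions with a given pair $(j,k)$ have poles at the $k$ roots of $\lambda_j\beta^k=1$, and $h_k$ does not vanish at those roots. In a vanishing combination with coefficients $a_{jkb}$, the polynomial $\sum_{b<k}a_{jkb}\beta^b$ must therefore have $k$ zeros. Hence all coefficients vanish. ∎

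LEMMA 4.2. *If $m\ge2$ and $n=s-14m\ge1$, then $L_m(s)\ge mn$.*

PROOF. The state $o$ and a state with return $1$ leading to $o$ give the signal $e^t-1$. With $q=2$, form the signals

$$\Psi_b=U\sigma^bU^{m-2}(e^t-1)\qquad(0\le b<m).$$

In all this takes $2+6(m-2)+2(m-1)+6m=14m-12$ states. By (3.3), $\Psi_b$ has order $m$ and leading coefficient $\kappa\beta^{E+b(m-1)}$, where $\kappa>0$ and $E$ do not depend on $b$. Write $\Psi_b=\eta_b\varphi$, with $\eta_b$ a difference of two unit rows.

Add states $0,1,\dots,n$ with return $0$. Let $p$ be the uniform distribution on all states now present, and let $\mathbf e_j$ be the unit row at $j$. Given real numbers $a_{jb}$, not all zero, assign the row $p$ to state $0$ and the row

$$p+\lambda_j(\mathbf e_j-\mathbf e_0)+\theta\sum_ba_{jb}\eta_b$$

to state $j\ge1$. Here the $\lambda_j$ are fixed distinct positive numbers smaller than the entries of $p$, and $\theta>0$ is small enough that the rows are nonnegative.

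The signal $\Phi_j=\varphi_j-\varphi_0$ satisfies $\Phi_j=\sigma(\lambda_j\Phi_j+\theta\sum_ba_{jb}\Psi_b)$. Comparing coefficients gives

$$\sum_{j=1}^n\Phi_j=\theta\kappa\beta^{E+m}\sum_{j,b}a_{jb}\frac{\beta^{b(m-1)}}{1-\lambda_j\beta^m}\;t^m+O(t^{m+1}).$$

The $mn$ fractions are linearly independent. Indeed, different values of $b$ involve powers of $\beta$ in different residue classes modulo $m$, and for fixed $b$ the fractions have different poles. After Lemma 3.1(b) is applied, the chain has $14m-9+n<s$ states. The result follows from (4.1). ∎

Lemma 2.3, together with Lemma 4.1 for $m\ge3$ and Lemma 4.2 for $m\ge2$, proves our first theorem.

THEOREM 1. *For each $m\ge2$ there is a constant $K'_m$ such that, for all $s$,*

$$c_ms-K_m'\le L_m(s)\le c_ms,\qquad c_m=\max\{m,\tbinom m2\}.$$

*Moreover, if $s\ge56$ and $m=\lfloor s/28\rfloor$, then $L_m(s)\ge\frac s2\lfloor s/28\rfloor$. The lower bounds hold already for processes with returns in $\{0,1\}$ and two stationary policies.*

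**5. The size of the interest rate.** A run of $n$ successes is the standard way to obtain an event of probability $q^{-n}$ with about $n$ states. A higher moment involves several occurrences of the same run, and we use this to obtain powers of $q^{-n}$.

Fix $q\ge2$ and $n\ge3$, and put $\varepsilon=q^{-n}$ and $\delta=1-\beta$. Take states $0,\dots,n$. From $i<n$ the chain moves to $i+1$ with probability $1/q$, and otherwise to $0$. From $n$ it moves to $0$. The return is $1$ in state $n$ and $0$ in the others. Add the state $o$, an absorbing state $\omega$ with return $1$, and a state $\omega'$ with return $0$ which leads to $\omega$. By Lemma 3.1(a),

$$\Phi_0=q^{-1}\sigma[(\varphi_0-\varphi_o)-(\varphi_\omega-\varphi_{\omega'})]$$

is a signal of a $q$-chain with $n+6$ states.

Let $Y=\delta R$ for the chain started at $0$, so that $0\le Y\le1$. Since $\varphi_\omega=e^{t/\delta}$ and $\varphi_{\omega'}=e^{\beta t/\delta}$,

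$$\Phi_0=q^{-1}\sum_{l\ge1}\frac{\beta^lD_l}{\delta^l\,l!}\,t^l,\qquad D_l=EY^l-(1-\beta^l). \tag{5.1}$$

Clearly $|D_l|\le1$.

LEMMA 5.1. *Let $k\ge1$. Then $\liminf_{\delta\to0}D_k>0$. At $\delta=\delta_k\equiv2(2\varepsilon)^k$ we have*

$$(k-1)\delta\le\varepsilon,\qquad D_k\le-\delta/2,\qquad|D_l|\le\varepsilon\quad(1\le l<k).$$

*The interest rate corresponding to $\delta_k$ is at most $q^{2-(n-1)k}$.*

PROOF. The chain on $\{0,\dots,n\}$ is irreducible. So as $\delta\to0$, $EY$ tends to the positive stationary probability of state $n$. The first assertion follows from $EY^k\ge(EY)^k$.

A visit to $n$ at a given time requires $n$ successes immediately beforehand, and is followed by a return to $0$. The probability of visits at $j$ given distinct times is therefore at most $\varepsilon^j$. Consequently

$$EY^k\le\sum_{\tau_1,\dots,\tau_k}\varepsilon^{\#\{\tau_1,\dots,\tau_k\}}\prod_{j=1}^k\delta\beta^{\tau_j}\le\prod_{j=1}^{k}(\varepsilon+(j-1)\delta). \tag{5.2}$$

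For the last step, sum over $\tau_k,\tau_{k-1},\dots$ in turn. The values of $\tau_j$ different from all of $\tau_1,\dots,\tau_{j-1}$ contribute at most $\varepsilon$, and the other values at most $(j-1)\delta$.

Let $\delta=\delta_k$. Since $2\varepsilon\le\frac14$, we have $\delta\le\frac12$ and $(k-1)\delta\le4(k-1)4^{1-k}\varepsilon\le\varepsilon$. By (5.2), $EY^k\le(2\varepsilon)^k=\delta/2$, whereas $1-\beta^k\ge\delta$. For $l<k$, both $EY^l\le EY\le\varepsilon$ and $1-\beta^l\le l\delta\le\varepsilon$, so $|D_l|\le\varepsilon$. Finally,

$$\rho=\delta/(1-\delta)\le4(2\varepsilon)^k\le q^{2-(n-1)k}.\qquad∎$$

Now fix $m\ge2$, let $s\ge K_m+10$, and put $n=s-K_m-7$. Apply Lemma 3.3(b) to $\Phi_0$ and form the decision process of the resulting signal, which has at most $s$ states. The polynomial $h_{m-1}$ has constant sign on $(0,1)$. By (5.1) and Lemma 5.1, the leading coefficient has one sign for small $\delta$ and the opposite sign at $\delta_{m-1}$. Thus $\rho_m\le q^{2-(n-1)(m-1)}$. With Lemma 2.4 this proves the second theorem.

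THEOREM 2. *Let $m\ge2$, $q\ge2$ and $W\ge1$. Every process with $s$ states, integer returns of absolute value at most $W$, and transition probabilities which are multiples of $1/q$ satisfies*

$$\rho_m\ge\tfrac12W^{-m}\,3^{-c_ms}\,q^{-(m-1)s-1}.$$

*Conversely, there is a constant $K_m''$, depending only on $m$, such that for every $q\ge2$ and $s\ge K''_m$ some such process, with returns in $\{0,1\}$ and two stationary policies, satisfies*

$$\rho_m\le q^{-(m-1)s+K_m''}.$$

In these examples $\rho_\infty$ obeys the same upper bound as $\rho_m$. To take advantage of this with $m$ growing, we replace Lemma 3.3 by a construction with $O(m^2)$ states. Define

$$T_k=q^{-1}\sigma(U\sigma^{k+1}-\sigma^kU).$$

By Lemma 3.1(a), applying $T_k$ to a signal of a $q$-chain takes $4k+16$ states. From (3.3),

$$q^2T_kt^l=\sum_{i\ge1}\beta^{(k+3)l+2i}\,(\beta^l-\beta^{ki})\,\frac{t^{l+i}}{i!}. \tag{5.3}$$

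LEMMA 5.2. *There is an absolute constant $J_0$ such that, if $J\ge J_0$ and $n\ge J^2$, the signal*

$$T_{2J-1}\cdots T_3T_1\Phi_0$$

*has order $m=2J+1$. Its leading coefficient has one sign for all small $\delta$ and the opposite sign at $\delta_{J+1}$.*

PROOF. The term of (5.3) with $l=k$ and $i=1$ vanishes. Thus $T_k$ takes a series which is $O(t^k)$ to one which is $O(t^{k+2})$. Since $\Phi_0=O(t)$, the signal is $\gamma t^m+O(t^{m+1})$ for some $\gamma$. It remains to determine the sign of $\gamma$.

Let $\delta^J\alpha_l$ be the coefficient of $t^m$ in $q^{2J}T_{2J-1}\cdots T_1t^l$. Each $T_k$ raises every power of $t$ by at least one, so $\alpha_l=0$ for $l>J+1$. For $k,l\le m$ and $0<\beta<1$, the absolute values of the coefficients in (5.3) have sum at most

$$\delta\sum_{i\ge1}\frac{l+ki}{i!}\le5m\delta.$$

Discarding powers above $t^m$ at each stage, we get $|\alpha_l|\le(5m)^J$.

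Only the terms with $i=1$ contribute to $\alpha_{J+1}$, so

$$\alpha_{J+1}=\prod_{j=1}^J\beta^{(2j+2)(J+j)+2}\;\frac{\beta^{J+j}-\beta^{2j-1}}{\delta}.$$

Since $J+j\ge2j$, each fraction is at most $-\beta^{2j-1}$. Also $(2j+2)(J+j)+2j+1\le2m^2$. Hence $(-1)^J\alpha_{J+1}\ge\beta^{m^3}$.

By (5.1),

$$(-1)^Jq^{2J+1}\delta\,\gamma=(-1)^J\sum_{l=1}^{J+1}\frac{\alpha_l\beta^l\delta^{J+1-l}D_l}{l!}=X D_{J+1}+Z, \tag{5.4}$$

where

$$X\ge\frac{\beta^{m^3+m}}{(J+1)!},\qquad|Z|\le2\delta(5m)^J\max_{l\le J}|D_l|.$$

As $\delta\to0$, $Z$ tends to $0$, while $XD_{J+1}$ has a positive lower limit by Lemma 5.1. So (5.4) is positive for small $\delta$.

We have $\varepsilon\le2^{-J^2}$. We may therefore choose $J_0$, independently of $q$, so that $J\ge J_0$ implies

$$(m^3+m)\varepsilon\le\tfrac12,\qquad8\varepsilon\,(J+1)!\,(5m)^J<1.$$

At $\delta=\delta_{J+1}\le\varepsilon$, the first inequality gives $\beta^{m^3+m}\ge\frac12$. By Lemma 5.1, the value of (5.4) there is at most

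$$-\frac{\delta}{4(J+1)!}+2\delta\varepsilon(5m)^J<0.\qquad∎$$

The decision process of this signal has

$$(n+6)+\sum_{j=1}^J\bigl(4(2j-1)+16\bigr)+1=n+4J^2+16J+7$$

states. Given a large $s$, take $J=\lfloor\sqrt{s/12}\rfloor$ and $n=s-4J^2-16J-7$. Then $n\sim2s/3$, so $n\ge J^2$, and

$$(n-1)(J+1)-2\sim\frac{s^{3/2}}{3\sqrt3}.$$

Since $3\sqrt3<6$, Lemmas 5.1 and 5.2 give the last theorem.

THEOREM 3. *There is an $s_0$ with the following property. For every $s\ge s_0$ and $q\ge2$ there is a process with $s$ states, two stationary policies, returns in $\{0,1\}$, and transition probabilities which are multiples of $1/q$, such that*

$$\rho_\infty\le q^{-s^{3/2}/6}.$$

*More precisely, one of the two policies is the only stationary moment optimal policy at all sufficiently small rates, and the other is the only one at some rate not exceeding $q^{-s^{3/2}/6}$.*

We close with the consequences for computation. By Theorem 1, the procedure suggested in [6] may stop after $c_ms$ coefficients when it constructs $G^m$ from $G^{m-1}$, and no smaller multiple of $s$ suffices. For the expected return one can avoid Laurent series by solving a single discounted problem at a rate $C^{-s}$, with $C$ depending only on $q$ and $W$. By Theorem 3, no such $C$ exists for moment optimality.

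Two gaps remain. The bounds of Theorem 2 differ by the factor $3^{c_ms}$, among others independent of $s$, so for fixed $q$ they determine the worst case of $\log(1/\rho_m)$ only up to a constant factor depending on $m$. We also do not claim that the exponent $3/2$ in Theorem 3 is the largest possible.

## REFERENCES

[1] ALLAMIGEON, X., GAUBERT, S., GRAND-CLÉMENT, J. and KATZ, R. (2026). Sharper bounds on the thresholds for sensitive and Blackwell optimality. arXiv:2610.10295.

[2] BLACKWELL, D. (1962). Discrete dynamic programming. *Ann. Math. Statist.* **33** 719–726.

[3] GAUBERT, S., GRAND-CLÉMENT, J. and KATZ, R. D. (2025). Thresholds for sensitive optimality and Blackwell optimality in stochastic games. arXiv:2506.18545.

[4] GRAND-CLÉMENT, J. and PETRIK, M. (2023). Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor. arXiv:2302.00036.

[5] HAUTUS, M. L. J. (1969). Controllability and observability conditions of linear autonomous systems. *Indag. Math.* **31** 443–448.

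[6] JAQUETTE, S. C. (1972). Markov decision processes with a new optimality criterion: small interest rates. *Ann. Math. Statist.* **43** 1894–1901.

[7] JAQUETTE, S. C. (1973). Markov decision processes with a new optimality criterion: discrete time. *Ann. Statist.* **1** 496–505.

[8] TURAKAINEN, P. (1969). Generalized automata and stochastic languages. *Proc. Amer. Math. Soc.* **21** 303–309.

[9] VEINOTT, A. F. (1969). Discrete dynamic programming with sensitive discount optimality criteria. *Ann. Math. Statist.* **40** 1635–1660.
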